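# Variable selection for support vector machines on separable data in ultrahigh dimensions

Claude

*Autonomous unpublished manuscript*

**Summary.** When covariates far outnumber observations, the training sample is typically separable, and a non-convex penalized support vector machine with a small tuning parameter returns a sparsest separating hyperplane. Oracle theory does not say which variables this hyperplane uses or how well it predicts. We prove that it performs a probit regression. For arbitrary labels and relevant covariates, accompanied by Gaussian noise covariates, its size and its choice of relevant variables are governed by an information criterion for the probit likelihood. For separable classes this gives a sharp necessary and sufficient condition for selection consistency. For overlapping classes we find the limiting size, coefficients and error rate, and show that they are universal over sub-Gaussian, locally dependent noise. We then determine the limit of the global minimum for all tuning parameters of the critical order, and give a one-pass algorithm that attains it from the optimal relevant coefficients.

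*Keywords*: Global minimizer; Linear separability; Non-convex penalty; Probit likelihood; Support vector machines; Ultrahigh dimensions; Variable selection

## 1. Introduction

In genomics and imaging it is common to find a short list of covariates that classifies a training sample without error. Searching for the shortest such list is among the oldest proposals for variable selection with the support vector machine (SVM) (Bradley and Mangasarian, 1998; Weston *et al.*, 2003). The same search is performed by an SVM with the smoothly clipped absolute deviation (SCAD) penalty (Fan and Li, 2001) or the minimax concave penalty (MCP) (Zhang, 2010) when the tuning parameter is small. It is NP-hard in the worst case (Amaldi and Kann, 1998), and little is known about its statistical behaviour.

Zhang *et al.* (2016) proved that the oracle estimator is one local minimizer of the non-convex penalized SVM in ultrahigh dimensions, and that local linear approximation finds it from a good initial value. Peng *et al.* (2016) supplied that initial value. These results require overlapping classes and a penalty strong enough to exclude the noise. Theory for global minimizers, such as that of Zhang and Zhang (2012) for least squares, also requires a strong penalty. Zhang *et al.* (2016) left the separable case open. There the minimal hinge loss is zero, and no quadratic expansion is available.

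In this paper we show that the irrelevant covariates can be eliminated from the problem, at the price of changing the loss function. For exact separation the new loss is the negative probit log-likelihood, whatever mechanism generated the labels. Each selected noise covariate pays for about $\log p$ units of this loss, where $p$ is the number of covariates. There are three main consequences.

(a) For separable classes, the sparsest separator selects the true model when omitting relevant variables costs more than $\log p$ in probit log-likelihood per variable, and can fail when it costs less. No model is assumed for the labels or the relevant covariates.

(b) For overlapping classes, the sparsest separator is asymptotically a best subset probit fit plus independent standard normal noise. This determines its error rate.

(c) Between exact separation and the oracle regime, the global minimum of the penalized objective is given by a deterministic variational formula.

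Cover (1965) found the threshold for separability of random labels when all covariates are used, and Candès and Sur (2020) extended it to logistic models. Xu *et al.* (2025) studied separation of random labels after variable selection by the replica method, with $p$ proportional to the sample size. Spurious sparse fits were analysed by Fan and Zhou (2016), Bickel *et al.* (2018) and Gamarnik and Zadik (2022). Scarlett and Cevher (2017) obtained information thresholds for support recovery by decoders that know the model. Montanari and Zhou (2024) and Huang *et al.* (2026) used stochastic control to describe the dense projections of Gaussian data that certain classes of algorithms can find. To our knowledge, results (a)–(c) are new.

Several tools are borrowed. The nested union bound comes from the generalized random energy model (Derrida, 1985), and the recursion in Section 3.4 has the form of that of Parisi (1980). The rounding argument is Maurey's (Pisier, 1981). The algorithms combine the entropy-minimizing drift of Föllmer (1985), successive encoding for sparse regression codes (Venkataramanan *et al.*, 2014) and boosting potentials (Freund and Schapire, 1997; Freund, 2001).

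Section 2 gives the set-up and Section 3 the main results. The algorithms are in Section 4, two examples in Section 5 and a discussion in Section 6. Proofs are in Appendix A.

## 2. Non-convex penalized support vector machines and separation

We observe $(Y_i,X_i)$, $i=1,\ldots,n$, with $Y_i\in\{-1,1\}$ and $X_i=(Z_i^T,R_i^T)^T$. The vector $Z_i$ consists of the constant 1 and the potentially relevant covariates, indexed by $A=\{1,\ldots,q\}$. The vector $R_i$ contains the $p-q$ irrelevant covariates. The estimators do not know this partition. Write $\beta=(\theta^T,b^T)^T$ accordingly. The intercept is excluded from supports and from the number $|\beta|_0$ of non-zero coefficients.

Sample averages are denoted by $\mathbb E_n$, and $x_-=\max(-x,0)$. The variable $G$ is standard normal and independent of everything else, with distribution function $\Phi$. 'With high probability' means with probability tending to 1. Put
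$$L=\log(p/n),\qquad \epsilon=\sqrt{L/n}.$$

The objective function is
$$Q(\beta)=\mathbb E_n\,\ell(Y,X^T\beta)+\mathrm{pen}(\beta),\qquad \mathrm{pen}(\beta)=\sum_{j=1}^p p_\lambda(|\beta_j|). \tag{1}$$
For the weighted SVM, $\ell(y,x)=W_y(1-yx)_+$ with $W_1=w\in(0,1)$ and $W_{-1}=1-w$. We write $\mathrm{pen}(\theta)$ and $\mathrm{pen}(b)$ for the two parts of the penalty. Tuning parameters of the critical order are described by the following assumption.

*Assumption 1.* $p_\lambda(t)=\epsilon^2\omega(t/\epsilon)$, where $\omega$ is a fixed non-decreasing concave function on $[0,\infty)$, $\omega(0)=0$, and $\omega(t)=\bar\omega>0$ for all $t\ge\bar t$, for some $\bar t>0$.

This covers the SCAD penalty and the MCP with $\lambda=\Lambda\epsilon$ for any constant $\Lambda>0$. It also covers the $L_0$-penalty $\omega(t)=\bar\omega I(t>0)$.

### 2.1. Sparsest separators and the probit criterion

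Call $\beta$ a *separator* if $Y_iX_i^T\beta>0$ for all $i$. Let $k_n$ be the smallest value of $|\beta|_0$ among separators.

For a fixed separable sample and sufficiently small $\lambda$, every global minimizer of the SCAD- or MCP-penalized SVM is a sparsest separator. To see this, recall that these penalties equal a constant $\bar p=O(\lambda^2)$ on $[a\lambda,\infty)$, where $a$ is the concavity parameter. A large multiple of a sparsest separator has $Q=k_n\bar p$. If $Q(\beta)\le k_n\bar p$ and $\lambda$ is small, all margins exceed $\frac12$, and they stay positive when the coefficients below $a\lambda$ are deleted. At least $k_n$ coefficients therefore pay the full penalty, which leaves no room for others.

Let $\psi=-\log\Phi$. For $T\subseteq A$ define
$$D(\theta)=\sum_{i=1}^n\psi(Y_iZ_i^T\theta),\qquad D(T)=\inf_{\mathrm{supp}(\theta)\subseteq T}D(\theta),\qquad \mathrm{IC}(T)=D(T)+|T|\log p .$$
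Thus $2\,\mathrm{IC}$ is a version of the extended Bayesian information criterion (Chen and Chen, 2008) for probit regression. Its minimum $\mathrm{IC}^*$ over $T\subseteq A$ is at most $n\log 2$. None of these quantities involves the irrelevant covariates.

## 3. Properties of global minimizers

### 3.1. Regularity conditions

Section 3.2 needs none of the conditions below. Elsewhere the observations are independent copies of $(Y,X)$, whose law may depend on $n$.

*Condition 1.* $p/n\to\infty$, $\log p=O(n^{c_1})$ for some $c_1<1$, and $q\le n$.

*Condition 2.* There is a constant $M_1$ such that, for all $\beta$, the sub-Gaussian norm of $X^T\beta$ is at most $M_1\|\beta\|$ and $\mathrm{var}(R^Tb)\ge\|b\|^2/M_1$.

*Condition 3.* $R$ is independent of $(Y,Z)$, and its coordinates have mean 0 and variance 1. There is a graph on these coordinates, of maximal degree $d$ with $\log(d+1)=o(L)$, such that any two disjoint sets of coordinates with no edge between them are independent.

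*Condition 4.* $\mathbb E(YZ^T\theta)_-\ge M_2\|\theta\|$ for all $\theta$ and some constant $M_2>0$.

*Condition 5.* $\sup_n\sup_{\|\beta\|=1}\Pr(|X^T\beta|\le t)\to0$ as $t\to0$.

*Remark 1.* Condition 3 allows discrete covariates, and dependent blocks or bands of growing width. Condition 4 says that the classes overlap in the population. Condition 5 is used only in theorem 3(b), to remove a bound on $\|\beta\|$. We assume no minimal signal strength and no model for $Y$ given $Z$.

### 3.2. Equivalence with probit model selection

The first theorem is non-asymptotic and holds for any labels and relevant covariates.

*Theorem 1.* Let $(Y_i,Z_i)$, $i\le n$, be fixed, with $n\ge2$ and $q\le n$, and let the $R_i$ be independent $N(0,\Sigma)$ vectors. There is a universal constant $C$ such that the following statements hold whenever $2C\log n\le\log p\le n$.

(a) For any $\Sigma$, with probability at least $1-C/n$, every separator with $|\beta|_0\le n$ satisfies
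$$D\{\mathrm{supp}(\theta)\}\le |b|_0\log p+C(|\beta|_0+1)\log n .$$
If $\sigma^2=b^T\Sigma b>0$, the left-hand side can be replaced by $D(\theta/\sigma)$.

(b) If $\Sigma=I$, then for each $T\subseteq A$, with probability at least $1-C/n$, the forward selection algorithm of Section 4.1 finds a separator with $\mathrm{supp}(\theta)\subseteq T$ and
$$|b|_0\le\left\lceil \frac{D(T)}{\log p-C\log n}\right\rceil .$$

Optimizing over $T$ describes the sparsest separators. Put $r_n=(1+\mathrm{IC}^*/\log p)\log n$.

*Corollary 1.* In the setting of theorem 1 with $\Sigma=I$, with probability at least $1-2C/n$, the set $\hat T$ of relevant variables in any sparsest separator satisfies
$$\mathrm{IC}^*\le \mathrm{IC}(\hat T)\le k_n\log p+2Cr_n\le \mathrm{IC}^*+\log p+4Cr_n .$$

When $r_n=o(\log p)$, the probit criterion confines $k_n$ to two consecutive integers, and $\hat T$ minimizes the criterion up to the price of one variable. This holds for all data if $n\log n=o(\log^2p)$. If the relevant covariates separate the sample, then $\mathrm{IC}^*\le q\log p$ and a much smaller $p$ suffices. This leads to a sharp condition for selection consistency in the separable case.

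*Corollary 2.* In the setting of theorem 1, suppose that $q\ge1$, that the relevant covariates separate the sample, and that $q\log n=o(\log p)$. Fix $\eta>0$ and let
$$I_n=\min_{T\subsetneq A}\frac{D(T)}{q-|T|}.$$

(a) If $I_n\ge(1+\eta)\log p$, then for any $\Sigma$, with high probability, every sparsest separator has support exactly $A$.

(b) If $I_n\le(1-\eta)\log p$ and $\Sigma=I$, then with high probability some sparsest separator has a different support.

In Section 5.1 we show that, for Gaussian covariates, no method improves on this threshold.

### 3.3. Overlapping classes

When the classes overlap, separation requires many irrelevant covariates, and their distribution ceases to matter. Define the population criterion
$$\mathcal D(\theta)=\mathbb E\,\psi(YZ^T\theta)+\epsilon^2|\theta|_0,\qquad H_n=\min_\theta\mathcal D(\theta)\le\log2 .$$

*Theorem 2.* Assume conditions 1–4.

(a) $k_n=\{H_n+o_p(1)\}\,n/\log(p/n)$.

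(b) Let $\hat\beta$ be any separator with $|\hat\beta|_0\le\{1+o_p(1)\}k_n$. With high probability $\hat b\ne0$, and we scale $\hat\beta$ so that $\hat b^T\mathrm{cov}(R)\hat b=1$. Then $\mathcal D(\hat\theta)=H_n+o_p(1)$. For a new observation $(Y,X)$, conditionally on the data,
$$\Pr(YX^T\hat\beta\le0)=\mathbb E\,\Phi(-YZ^T\hat\theta)+o_p(1).$$

Let $\theta^*$ minimize $\mathbb E\,\psi(YZ^T\theta)$. If the law of $(Y,Z)$ is fixed, strict convexity gives $\hat\theta\to\theta^*$ in probability, and the error rate tends to $\mathbb E\,\Phi(-YZ^T\theta^*)$. The theorem also covers the case of order $n/L$ signals of size $\epsilon$, in which true and false variables compete on equal terms. With Gaussian noise we obtain a rate.

*Corollary 3.* Assume conditions 1–4, with $q$ fixed, $R\sim N(0,I)$ and $\log n=o(\log p)$. Uniformly over sparsest separators scaled to have $\|\hat b\|=1$,
$$\|\hat\theta-\theta^*\|^2=O_p\left(\frac{\log p}{n}+\frac{\log n}{\log p}\right).$$

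In particular, if $\log^2p\ge n\log n$, every sparsest separator retains all variables with $|\theta_j^*|\gg\sqrt{\log p/n}$.

### 3.4. The global minimum at a general tuning parameter

The probit loss is the end point of a family of transformed losses. For $\gamma>0$ and $v\ge0$ let
$$\mathcal T_{\gamma,v}f(y,x)=-\gamma\log\mathbb E\exp\{-f(y,x+\sqrt v\,G)/\gamma\},\qquad \rho(\gamma)=\sup_{t>0}\frac{\omega(t)-\gamma}{t^2}.$$
For example, the MCP has $\bar\omega=a\Lambda^2/2$ and $\rho(\gamma)=\Lambda^2/(4\gamma)-1/(2a)$ for $\gamma\le\bar\omega$.

A *schedule* is a finite list $\mathbf s=(\gamma_l,v_l)_{l=1}^r$ with $0<\gamma_l\le\bar\omega$, $\rho(\gamma_l)<\infty$ and $v_l\ge0$. Its length is $\tau=\sum_lv_l$. Define
$$\ell_{\mathbf s}=\mathcal T_{\gamma_1,v_1}\cdots\mathcal T_{\gamma_r,v_r}\ell,\qquad c(\mathbf s)=\sum_l\rho(\gamma_l)v_l,$$
$$\mathcal Q(\theta)=\inf_{\mathbf s}\{\mathbb E\,\ell_{\mathbf s}(Y,Z^T\theta)+c(\mathbf s)\}+\mathrm{pen}(\theta).$$
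Here $v_l$ represents the variance contributed by the $l$th group of false variables. Let $\mathcal B_M=\{\beta:\|\beta\|\le M,\ \mathrm{pen}(\beta)\le M\}$.

*Theorem 3.* Assume conditions 1–3 and assumption 1, and fix $\eta>0$.

(a) Let $\ell$ be any non-negative loss that is convex and 1-Lipschitz in $x$. For each $M$, with high probability, $Q(\beta)\ge\mathcal Q(\theta)-\eta$ for all $\beta\in\mathcal B_M$.

(b) Let $\ell$ be the weighted hinge loss and assume also condition 5. For every sufficiently large constant $M$, with high probability,
$$\Big|\inf_{\beta\in\mathbb R^{p+1}}Q(\beta)-\inf_{\|\theta\|\le M}\mathcal Q(\theta)\Big|\le\eta .$$
In particular, if the law of $(Y,Z)$ is fixed, then
$$\inf_\beta Q(\beta)\ \to\ \inf_{\theta,\mathbf s}\{\mathbb E\,\ell_{\mathbf s}(Y,Z^T\theta)+c(\mathbf s)\}\quad\text{in probability}. \tag{2}$$

A schedule of length 0 gives the population hinge loss, which is the target of the oracle estimator. The schedule $(\bar\omega,\tau)$, with $\theta=\sqrt\tau\,\theta^*$ and $\tau\to\infty$, bounds the limit (2) by $\bar\omega\,\mathbb E\,\psi(YZ^T\theta^*)$, the penalty paid by a sparsest separator. Whenever this number is below the minimal population hinge loss, the oracle estimator is not a global minimizer.

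## 4. Implementation

### 4.1. Forward probit selection

For $m\in\mathbb R^n$ put $\Psi(m)=\sum_i\psi(m_i)$, and let $\mathcal G=\{j/(100n):1\le j\le401n^2\}$. Given $T$, stop at once if the covariates in $T$ separate the sample. Otherwise take $\theta$ supported on $T$ with $D(\theta)\le\min\{D(T)+2,n\}$, and set $m_i=Y_iZ_i^T\theta$.

Split the irrelevant covariates into $n$ batches of nearly equal size, and let $g_j=(Y_iR_{ij})_{i\le n}$. Each step uses a new batch.

(a) If $m+g_j$ has positive coordinates for some $j$ in the batch, add that covariate and stop.

(b) Otherwise replace $m$ by the vector $e^{s/2}m+(e^s-1)^{1/2}g_j$ that minimizes $\Psi$ over $j$ in the batch and $s\in\mathcal G$.

At every stage $m$ is the margin vector of a linear classifier, and each step adds one covariate.

### 4.2. A one-pass algorithm for the penalized problem

The inputs are $\theta$, a schedule and a tolerance $\zeta\in(0,1]$. Let $t_0=0$ and $t_l=v_1+\cdots+v_l$. Define a potential, which does not depend on $n$, by
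$$F(\tau,y,x)=\mathbb E\,\ell(y,x+\zeta G),\qquad F(t,\cdot)=\mathcal T_{\gamma_l,\,t_l-t}F(t_l,\cdot)\quad(t_{l-1}\le t\le t_l).$$
Arrange the covariates outside the support of $\theta$ in uniformly random order. Start with $t=0$, $\beta=(\theta^T,0^T)^T$ and $x_i=Z_i^T\theta$. For $l=1,\ldots,r$, repeat the following steps.

(a) Compute $\nu=\{n^{-1}\sum_iF_x(t,Y_i,x_i)^2\}^{1/2}$ and $h=\sqrt2\,\gamma_l\epsilon/(\nu+\zeta)$. If $t+h^2>t_l$, set $t=t_l$ and move to the next $l$.

(b) Inspect new covariates in order until one satisfies
$$n^{-1}\sum_i\{F(t+h^2,Y_i,x_i+hX_{ij})-F(t,Y_i,x_i)\}+p_\lambda(h)\le h^2\{\rho(\gamma_l)+2\zeta/\gamma_l\}. \tag{3}$$

(c) Set $\beta_j=h$, add $hX_{ij}$ to each $x_i$, and add $h^2$ to $t$.

*Theorem 4.* Assume conditions 1–3 and assumption 1, and let $\ell$ be non-negative and 1-Lipschitz in $x$. Fix a schedule $\mathbf s$ and $\eta>0$, and let $\theta=\theta_n$ be deterministic and bounded in norm. If $\zeta$ is a sufficiently small constant, then with high probability the algorithm inspects $o(p)$ covariates and returns $\beta$ with
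$$Q(\beta)\le\mathbb E\,\ell_{\mathbf s}(Y,Z^T\theta)+c(\mathbf s)+\mathrm{pen}(\theta)+\eta .$$

Suppose that the law of $(Y,Z)$ is fixed. One can run the algorithm over a sufficiently rich finite grid of $(\theta,\mathbf s)$ and over the at most $p^q$ placements of $\theta$, and keep the best result. Under the conditions of theorem 3(b), this reaches the global minimum to any fixed accuracy in polynomial time.

## 5. Examples

### 5.1. A separable Gaussian model

Let the $p$ covariates be independent standard normal, and let $Y=\mathrm{sgn}(\sum_{j\in A}\theta_{0j}X_j)$ with $\|\theta_0\|=1$. Define
$$c_*=\sqrt{2/\pi}\int\Phi(u)\psi(u)\,\mathrm du\approx0.72,\qquad J_n=\min_{\emptyset\ne U\subseteq A}\frac{c_*\,n\,\|\theta_{0U}\|}{|U|\log p}.$$

*Proposition 1.* Let $q$ be fixed, $\log n=o(\log p)$ and $\log p=o(n)$. If $\liminf J_n>1$, then with high probability every sparsest separator has support $A$. If $\limsup J_n<1$ and the positions of the relevant covariates are uniformly random, no procedure recovers them with probability tending to 1.

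A single weak coefficient is therefore selected once it exceeds about $1.39\log p/n$. The order $\sqrt{\log p/n}$, familiar from overlapping classes, is not needed. The threshold has the mutual information form of Scarlett and Cevher (2017), and the sparsest separator attains it without knowing the model.

### 5.2. A probit model

Let $\Pr(Y=1\mid Z)=\pi(Z)=\Phi(Z^T\theta_0)$ with a fixed law, and assume conditions 1–4. Then $\theta^*=\theta_0$, and $H_n$ tends to the conditional entropy of $Y$ given $Z$. By theorem 2, the error rate of every sparsest separator tends to
$$2\,\mathbb E[\pi(Z)\{1-\pi(Z)\}].$$
This is the limiting error of the nearest neighbour rule applied to the relevant covariates alone (Cover and Hart, 1967), and is at most twice the Bayes error.

If $Z^T\theta_0\sim N(0,s^2)$, the limit is $\arccos\{s^2/(1+s^2)\}/\pi$. Model 2 of Zhang *et al.* (2016) has $s^2=8.67$. With its irrelevant covariates made independent, the limit is 14.6%, against a Bayes error of 10.4%.

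## 6. Discussion

### 6.1. Connection with the Bayes rule

With a strong penalty, the SVM estimates the minimizer of the population hinge loss. With a weak penalty and overlapping classes, its relevant coefficients estimate the best probit fit, and the class weight $w$ has no effect. In the probit model these coefficients define the Bayes rule, so the whole excess error comes from the false variables. The overfitting is limited, as Manoj and Srebro (2023) found for shortest interpolating programs, and theorem 2 gives its exact amount.

### 6.2. Other issues

We have assumed that the irrelevant covariates are independent of the labels and the relevant covariates. This is stronger than the assumptions of Zhang *et al.* (2016). The relative error in corollary 1 is of order $\log n/\log p$, so the approximation may be rough at practical sample sizes. Finally, the algorithms start from a given set or vector of relevant coefficients. When $q$ diverges, we do not claim that the best starting point can be found efficiently.

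## Appendix A

Apart from the constant in theorem 1, $C$ and $c$ denote positive constants that may change from line to line. We use the standard facts
$$|\psi'(x)|\le1+x_-,\qquad \psi(x)\ge x_-^2/2,\qquad \psi''(x)=\psi'(x)^2-x\psi'(x)>0. \tag{4}$$

### A.1. Proof of theorem 1

We may assume that $n$ exceeds a universal constant, since otherwise the probability bound is void.

We first prove part (a). If $\sigma=0$, then $\theta$ separates the sample and $D\{\mathrm{supp}(\theta)\}=0$. Otherwise scale $\beta$ so that $\sigma=1$. For each support $S$ of $b$, with $|S|=k\le n$, we can write $R_i^Tb=g_{iS}^Tu$. Here the $g_{iS}$, $i\le n$, are independent standard normal vectors of dimension at most $k$, and $\|u\|=1$.

Gaussian concentration gives $\Pr(\|g_{iS}\|>3n)\le e^{-2n^2}$, and there are at most $e^{n^2+n}$ supports. So, outside an event of probability $1/n$, all these norms are at most $3n$. Approximate $u$ within $1/(3n^4)$ by a point $\tilde u$ of a net of the unit sphere with at most $(9n^4)^k$ points.

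Let $m_i=Y_iZ_i^T\theta$. Separation implies $m_i>-3n$. Obtain $\tilde m_i$ by rounding $\min(m_i,3n)$ up to a multiple of $n^{-3}$ and adding $n^{-3}$. Then
$$\tilde m_i+Y_ig_{iS}^T\tilde u>0\quad\text{for all } i. \tag{5}$$
Since $\tilde m_i\le m_i+2n^{-3}$, the first bound in (4) gives $\Psi(\tilde m)\ge D(\theta)-1$.

For a given support of $\theta$ of size $j$, the vector $\tilde m$ is determined by the position of $\theta$ relative to at most $7n^5$ fixed hyperplanes in $\mathbb R^{j+1}$. Hence the triple $(S,\tilde u,\tilde m)$ ranges over a deterministic set of size at most $p^kn^{C_1(j+k+1)}$, with $C_1$ universal. For a fixed triple, event (5) has probability exactly $e^{-\Psi(\tilde m)}$. The triples with
$$\Psi(\tilde m)>k\log p+(C_1+3)(j+k+1)\log n$$
therefore contribute probability at most $n^{-3(j+k+1)}$. Summing over $j$ and $k$ proves part (a).

Part (b) relies on the following lemma.

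*Lemma 1.* Let $n\ge3$, $x>0$ and $x+2\le\Psi(m)\le n$, and let $g\sim N(0,I_n)$. For some $s\in\mathcal G$,
$$\Pr[\Psi\{e^{s/2}m+(e^s-1)^{1/2}g\}\le\Psi(m)-x]\ge e^{-x}/(5000n^2).$$

*Proof.* Let $B$ be standard Brownian motion in $\mathbb R^n$ and put $m(s)=e^{s/2}\{m+B(1-e^{-s})\}$. This vector has the law appearing in the statement. Write $\Psi_s=\Psi\{m(s)\}$. The process $N_s=e^{-\Psi_s}$ is the conditional probability that $m+B(1)$ has positive coordinates, so it is a bounded continuous martingale.

Let $s_*$ be the first time at which $\Psi_s=\Psi_0-x-1$. Optional stopping gives
$$e^{-\Psi_0}=e^{-\Psi_0+x+1}\Pr(s_*\le4n)+\mathbb E\{N_{4n}I(s_*>4n)\}.$$
On the event $s_*>4n$ we have $N_{4n}\le e^{-1}$, and hence
$$N_{4n}\le2N_{4n}(1-N_{4n})\le2\sum_i\Phi\{m_i(4n)\}\Phi\{-m_i(4n)\}.$$
Each $m_i(4n)$ is normal with variance $e^{4n}-1$, and $\int\Phi(u)\Phi(-u)\,\mathrm du<1$. The last expectation is thus at most $2n(e^{4n}-1)^{-1/2}\le e^{-\Psi_0}/2$. It follows that $\Pr(s_*\le4n)\ge e^{-x-1}/2$.

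We have $\mathrm dm=\frac12m\,\mathrm ds+\mathrm d\tilde B$ for a standard Brownian motion $\tilde B$. By Itô's formula and (4),
$$\mathrm d\Psi_s=\tfrac12\|\nabla\Psi\|^2\,\mathrm ds+\nabla\Psi^T\mathrm d\tilde B,\qquad \|\nabla\Psi\|^2\le2n+4\Psi_s .$$
After $s_*$, and until $\Psi_s$ returns to $\Psi_0-x$, the last bound is at most $6n$. Over a period of length $1/(100n)$, the stopped process has drift at most 0.03 and martingale variance at most 0.06. By the maximal inequality, $\Psi_s\le\Psi_0-x$ throughout this period with conditional probability at least $\frac12$. If $s_*\le4n$, the period contains a point of $\mathcal G$. The probabilities in the statement therefore sum over $\mathcal G$ to at least $e^{-x-1}/4$, and $|\mathcal G|=401n^2$. ∎

Take $x=\log p-C\log n$. Each batch has at least $p/(2n)$ columns and is independent of the current $m$. If $\Psi(m)\le x+2$, each column finishes the algorithm with probability $e^{-\Psi(m)}\ge e^{-x-2}$. Otherwise, by lemma 1, each column permits a decrease of at least $x$ with probability at least $e^{-x}/(5000n^2)$.

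For large $C$, a step therefore fails with probability at most $e^{-n}$. If no step fails, the number of steps is at most $\max[1,\lceil\{D(\theta)-2\}/x\rceil]$. When $T$ does not separate the sample we have $D(T)\ge\log2$, so this number is at most $\lceil D(T)/x\rceil\le n$. This proves part (b).

### A.2. Proofs of corollaries 1 and 2

Apply theorem 1(b) to a minimizer of IC. With $x=\log p-C\log n\ge\frac12\log p$, it gives $k_n\le\lceil\mathrm{IC}^*/x\rceil\le n$. Hence
$$k_n\log p\le\mathrm{IC}^*+\log p+2Cr_n,\qquad (k_n+1)\log n\le2r_n .$$
Theorem 1(a) gives $\mathrm{IC}(\hat T)\le k_n\log p+C(k_n+1)\log n$. Corollary 1 follows.

In corollary 2 we have $k_n\le q$. If a separator has $|\beta|_0\le q$ and $T=\mathrm{supp}(\theta)\ne A$, theorem 1(a) gives $D(T)\le(q-|T|)\log p+o(\log p)$. This contradicts the hypothesis of part (a). So $T=A$ and $b=0$.

For part (b), apply theorem 1(b) to a set $T$ attaining $I_n$. It gives a separator with at most $q$ variables that omits a member of $A$. Either this separator is sparsest or $k_n<q$, and the conclusion holds in both cases.

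### A.3. A uniform lower bound

The operator $\mathcal T_{\gamma,v}$ preserves non-negativity, monotonicity and the Lipschitz constant. It is order preserving, non-expansive in the supremum norm and non-decreasing in $\gamma$, and $\mathcal T_{\gamma,v}\mathcal T_{\gamma,v'}=\mathcal T_{\gamma,v+v'}$. It preserves convexity because a convolution of log-concave functions is log-concave (Prékopa, 1973).

Conditions 1–3 and assumption 1 are in force in this section and the next. Call $\tilde\beta$ a *lattice vector* if its coordinates are integer multiples of $\delta\epsilon$.

*Lemma 2.* For $\kappa,\eta>0$ there is a constant $\delta\in(0,1]$ with the following property. With high probability, every $\beta$ with $\mathrm{pen}(\beta)\le\kappa$ has a lattice vector $\tilde\beta$ such that
$$\|\tilde\beta-\beta\|^2+\mathbb E_n\{X^T(\tilde\beta-\beta)\}^2\le\eta^2,\qquad \mathrm{pen}(\tilde b)\le\mathrm{pen}(b)+\eta .$$

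*Proof.* By Bernstein's inequality, $\max_j\mathbb E_nX_j^2\le C$ with high probability. Round the coordinates of $\beta$ independently and without bias to neighbouring lattice points. By concavity, the variance of coordinate $j$ is at most
$$\delta\epsilon\min(|\beta_j|,\delta\epsilon)\le\delta^2p_\lambda(|\beta_j|)/\omega(\delta)\le\delta\, p_\lambda(|\beta_j|)/\omega(1).$$
Including the intercept, the first quantity in the lemma has expectation at most $C\{\delta\kappa/\omega(1)+\epsilon^2\}$. Jensen's inequality bounds the expectation of $\mathrm{pen}(\tilde b)$ by $\mathrm{pen}(b)$. By Markov's inequality, the second requirement holds with probability at least $\eta/(\kappa+\eta)$. For small $\delta$ and large $n$, the first fails with smaller probability. ∎

The *clusters* of $\tilde b$ are the connected components of its support in the graph of condition 3.

*Lemma 3.* For fixed $M$ and $\delta$, the number of lattice vectors with $\|\tilde\beta\|\le M+1$ and $k$ clusters is at most $\exp\{kL+o(n)\}$, uniformly in $k$.

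*Proof.* The integer vector $\tilde\beta/(\delta\epsilon)$ has $L_1$-norm at most $K=\lceil(M+1)^2/(\delta\epsilon)^2\rceil=O(n/L)$. One root in each cluster can be chosen in at most
$$\binom pk\le\exp\{kL+k\log(en/k)\}=\exp\{kL+o(n)\}$$
ways, because $k\le K=o(n)$. A breadth-first search from the roots recovers the support from at most $Kd$ yes-or-no answers, of which at most $K$ are yes. This gives at most $\{e(d+1)\}^K=e^{o(n)}$ possibilities. The values on that support, together with $\tilde\theta$, can be chosen in at most $2^K\binom{2K+n+1}{K}=e^{o(n)}$ ways. ∎

*Lemma 4.* Let $\ell$ be non-negative and 1-Lipschitz in $x$, and fix $M$ and $\eta\in(0,1)$. With high probability, for every $\beta\in\mathcal B_M$ there are a schedule $\mathbf s$ of length $\tau\le C(M+1)^2$ and a variable $V=R^Tb'$ with $\|b'\|\le M+1$ such that
$$\mathbb E_n\ell(Y,X^T\beta)+\mathrm{pen}(b)\ge\mathbb E\,\ell_{\mathbf s}(Y,Z^T\theta+V)+c(\mathbf s)-\eta ,$$
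and the laws of $R^Tb$ and $V+\sqrt\tau\,G$ are within $\eta$ in the Wasserstein distance $W_1$. Here $C$ depends only on $M_1$. For the $L_0$-penalty we may take $\mathbf s=(\bar\omega,\tau)$.

*Proof.* It suffices to prove the lemma with a constant multiple of $\eta$. By lemma 2 and the Lipschitz property, it suffices to treat lattice vectors with $\|\beta\|\le M+1$.

*Step 1: decomposition.* With $\omega'$ the right derivative, put $\gamma(t)=\omega(t)-t\omega'(t)/2$ for $t>0$. This is the average of the non-negative non-decreasing functions $\omega(t)$ and $\omega(t)-t\omega'(t)$. It is therefore non-decreasing, with values in $(0,\bar\omega]$. Concavity gives
$$\omega(s)\le\omega(t)+\omega'(t)(s-t)\le\gamma(t)+s^2\omega'(t)/(2t),$$
with equality at $s=t$. Thus $\omega(t)=\gamma(t)+\rho\{\gamma(t)\}t^2$.

Let $r=\lceil\bar t/\delta\rceil$ and $\gamma_l=\gamma\{(r+1-l)\delta\}$, so that $\bar\omega=\gamma_1\ge\cdots\ge\gamma_r>0$. Consider a cluster on which $b$ has $L_1$-norm $s$. Give it level 0 if $s>\sqrt\epsilon$. Otherwise give it the level $l$ for which $\min(s/\epsilon,r\delta)=(r+1-l)\delta$.

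Let $k_l$ be the number of clusters of level $l$, and let $\xi_l$ be their contribution to $R^Tb$. The variables $\xi_0,\ldots,\xi_r$ are independent. Since $\|b\|_1\le K\delta\epsilon$, we have $k_0\le K\delta\sqrt\epsilon=o(n/L)$.

Set $V=\xi_0$. For $l\ge1$, let $v_l$ be $\mathrm{var}(\xi_l)$ rounded down to a multiple of $1/n$. This defines $\mathbf s$, which takes only polynomially many values. The contribution of a cluster has variance at most $s^2$. By subadditivity of $\omega$, a cluster of level $l\ge1$ has penalty at least $\epsilon^2\omega(s/\epsilon)=\epsilon^2\gamma_l+\rho(\gamma_l)s^2$. Hence
$$\mathrm{pen}(b)\ge\epsilon^2\sum_{l\ge1}\gamma_lk_l+c(\mathbf s). \tag{6}$$

*Step 2: normal approximation.* For $l\ge1$, $\xi_l$ is a sum of independent centred terms whose third absolute moments sum to $O(\sqrt\epsilon)$, by condition 2. Lindeberg's argument and smoothing give $W_1(\xi_l,\sqrt{v_l}\,G)=o(1)$ uniformly. This proves the assertion about laws.

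For any 1-Lipschitz $f$, the function $z\mapsto\exp[-\{f(x+z)-f(x)\}/\gamma_l]$ has derivative bounded by $\gamma_l^{-1}e^{|z|/\gamma_l}$, and is at least $e^{-|z|/\gamma_l}$. The $\xi_l$ are uniformly sub-Gaussian. Therefore, uniformly in $f$, $x$ and $\beta$,
$$\mathbb E\,e^{-f(x+\xi_l)/\gamma_l}=\{1+o(1)\}\,\mathbb E\,e^{-f(x+\sqrt{v_l}G)/\gamma_l}. \tag{7}$$

*Step 3: nested union bound.* Put $f_r=\ell$ and $f_{l-1}=\mathcal T_{\gamma_l,v_l}f_l$. Let
$$x_l=Z^T\theta+\xi_0+\cdots+\xi_l,\qquad \Delta_l=\{f_{l-1}(Y,x_{l-1})-f_l(Y,x_l)\}/\gamma_l .$$
By (7), $\mathbb E(e^{\Delta_l}\mid Y,Z,\xi_0,\ldots,\xi_{l-1})=1+o(1)$. Consequently
$$\mathbb E\exp\{n\mathbb E_n(\Delta_1+\cdots+\Delta_l)\}\le e^{o(n)}.$$
The sum depends on $\beta$ only through $\theta$, the clusters of levels $0,\ldots,l$, and $\mathbf s$. By lemma 3, these take at most $\exp\{(k_1+\cdots+k_l)L+o(n)\}$ values for given $k_0,\ldots,k_l$. Markov's inequality shows that, with high probability, for all $\beta$ and $l$,
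$$\mathbb E_n(\Delta_1+\cdots+\Delta_l)\le\epsilon^2(k_1+\cdots+k_l)+\eta .$$
Multiply by $\gamma_l-\gamma_{l+1}\ge0$, where $\gamma_{r+1}=0$, and sum over $l$. This gives
$$\mathbb E_nf_0(Y,x_0)-\mathbb E_n\ell(Y,X^T\beta)\le\epsilon^2\sum_{l\ge1}\gamma_lk_l+\bar\omega\eta . \tag{8}$$

There are only $e^{o(n)}$ possible variables $f_0(Y,x_0)$, and they are uniformly sub-Gaussian. With high probability all their sample means are within $\eta$ of their expectations. Since $f_0=\ell_{\mathbf s}$, inequalities (6) and (8) give the result. For the $L_0$-penalty every $\gamma_l$ equals $\bar\omega$, and the semigroup property applies. ∎

### A.4. Proof of theorem 4

The proof uses two lemmas. Let $P$ be the joint law of independent variables $\xi_1,\ldots,\xi_n$ with mean 0, variance 1 and sub-Gaussian norm at most $M_1$. Let $P_u$ be the product law with $\mathrm dP_u/\mathrm dP\propto\exp(u^T\xi)$.

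*Lemma 5.* There are positive constants $u_0$, $c_0$ and $C_0\ge1$, depending only on $M_1$ and with $C_0u_0\le\frac12$, such that the following statements hold when $\|u\|_\infty\le u_0$.

(a) $|\mathbb E_u\xi_i-u_i|\le C_0u_i^2$, $|\mathbb E_u\xi_i^2-1|\le C_0|u_i|$ and $\mathbb E_ue^{2|\xi_i|}\le C_0$.

(b) If $P_u(\mathcal A)\ge c_0/2$, then
$$P(\mathcal A)\ge\tfrac14c_0\exp\{-\tfrac12(1+C_0\|u\|_\infty)\|u\|^2-C_0\|u\|\}.$$

(c) If $u_i\ge0$ and $g_i\ge0$ for all $i$, and $0<h\le1$, then
$$P_u\Big\{\sum_ig_ie^{-h\xi_i}\le\sum_ig_i(1-hu_i/2+C_0h^2)\Big\}\ge c_0 .$$

*Proof.* Part (a) follows by expanding the cumulant generating functions, whose derivatives are uniformly bounded near 0.

For part (c), let $S=\sum_ig_i(\xi_i-\mathbb E_u\xi_i)$. By part (a), $\mathbb E_uS^4\le C(\mathbb E_uS^2)^2$. Hölder's inequality gives $\mathbb E_uS_+=\frac12\mathbb E_u|S|\ge c(\mathbb E_uS^2)^{1/2}$. By the Cauchy–Schwarz inequality, $P_u(S\ge0)\ge2c_0$ for some $c_0>0$. Now use $e^{-z}\le1-z+z^2e^{|z|}$ and $\mathbb E_u\xi_i\ge u_i/2$. By Markov's inequality, $\sum_ig_i\xi_i^2e^{|\xi_i|}\le C_0\sum_ig_i$ with probability at least $1-c_0$, after enlarging $C_0$.

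For part (b), $\log(\mathrm dP_u/\mathrm dP)$ has mean at most $\frac12(1+C_0\|u\|_\infty)\|u\|^2$ and variance at most $2\|u\|^2$ under $P_u$. For large $C_0$, it exceeds its mean by $C_0\|u\|$ with probability at most $c_0/4$. Change measure on the rest of $\mathcal A$. Finally, decrease $u_0$ so that $C_0u_0\le\frac12$. ∎

*Lemma 6.* Consider a procedure that inspects covariates in the random order of Section 4.2 and needs $o(n)$ acceptances. Suppose that it accepts a column lying in a set determined by the $(Y_i,Z_i)$ and the earlier columns. Suppose also that this set always has probability at least $e^{-L/(1+\zeta)}$ under the law of each irrelevant column. Then with high probability the procedure ends within $N=\lceil ne^{L/(1+\zeta)}\rceil=o(p)$ inspections.

*Proof.* We have $q+N(d+1)=o(p)$. So, at each of the first $N$ inspections, with conditional probability at least $\frac12$ the next covariate is irrelevant and is not adjacent to an earlier one. Its column is then independent of the past. Until the procedure ends, the number of acceptances dominates a sequence of Bernoulli trials whose expected total over $N$ trials is at least $n/2$. ∎

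Now we prove theorem 4. The terminal value of $F$ has bounded $x$-derivatives of every positive order. The same is true of $F(t,\cdot)$, uniformly in $t$, because the derivatives of $\mathcal T_{\gamma,v}f$ are polynomials in weighted averages of products of derivatives of $f$. Also $|F_x|\le1$. Within stage $l$, writing $\gamma=\gamma_l$, the function $e^{-F/\gamma}$ solves the backward heat equation, so
$$F_t+\tfrac12F_{xx}=F_x^2/(2\gamma).$$

Since $0\le\nu\le1$, the step $h$ is of exact order $\epsilon$, and $O(n/L)$ acceptances suffice. Let $\xi$ have the law of an irrelevant column, and let $I(\xi)$ be the average in (3). Taylor expansion gives
$$I(\xi)=\frac hn\sum_iF_x\xi_i+\frac{h^2\nu^2}{2\gamma}+\frac{h^2}{2n}\sum_iF_{xx}(\xi_i^2-1)+O\Big\{\frac{h^3}n\sum_i(1+|\xi_i|^3)\Big\},$$
where the derivatives are evaluated at $(t,Y_i,x_i)$.

Take $u_i=-hF_x(t,Y_i,x_i)/\gamma$. Lemma 5(a) yields $\mathbb E_uI=-h^2\nu^2/(2\gamma)+O(\epsilon^3)$. Since $F$ is 1-Lipschitz in $x$, $\mathrm{var}_u(I)=O(h^2/n)=o(h^4)$. The definition of $\rho$ gives
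$$p_\lambda(h)\le\gamma\epsilon^2+\rho(\gamma)h^2=h^2\{(\nu+\zeta)^2/(2\gamma)+\rho(\gamma)\}.$$
As $(\nu+\zeta)^2-\nu^2\le3\zeta$, inequality (3) has $P_u$-probability $1-o(1)$, uniformly in the current state. Moreover,
$$\tfrac12\|u\|^2=L\nu^2/(\nu+\zeta)^2\le L/(1+\zeta)^2,\qquad \|u\|_\infty=O(\epsilon).$$
By lemma 5(b), the $P$-probability of (3) is at least $e^{-L/(1+\zeta)}$ for large $n$. Lemma 6 shows that the algorithm ends after $o(p)$ inspections.

Sum (3) over the accepted steps. The jumps in $t$ at the ends of the $r$ stages contribute $O(\epsilon^2)$. We also have $|F(\tau,\cdot)-\ell|\le\zeta$ and $|F(0,\cdot)-\ell_{\mathbf s}|\le\zeta$. Hence
$$Q(\beta)\le\mathbb E_n\ell_{\mathbf s}(Y,Z^T\theta)+\mathrm{pen}(\theta)+c(\mathbf s)+2\zeta\Big(1+\sum_lv_l/\gamma_l\Big)+o(1).$$
Chebyshev's inequality for the first term completes the proof.

### A.5. Proof of theorem 2

*Step 1: lower bound.* Use lemma 4 with $M=1$, loss $(yx)_-$, the $L_0$-penalty of height $\gamma<1$, and $\eta=\gamma^2$. Every separator with $\|\beta\|=1$ and $\epsilon^2|\beta|_0\le1$ then satisfies
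$$\epsilon^2|b|_0\ge\mathbb E\,\psi_{\gamma,\tau}(YZ^T\theta+YV)-\gamma,\qquad \psi_{\gamma,\tau}(z)=-\log\mathbb E\,e^{-(z+\sqrt\tau G)_-/\gamma}. \tag{9}$$
By a diagonal argument, this holds on events of probability tending to 1 for some sequence $\gamma=\gamma_n\to0$.

Take any sequence of samples in these events and any such separators $\beta_n$. Every subsequence has a further subsequence along which $\tau_n\to\tau$ and $(Y,YZ^T\theta_n,V_n)$ converges in law to some $(Y,U,V)$. Moments converge by uniform sub-Gaussianity. The limit $V$ is centred and independent of $(Y,U)$.

The function $\psi_{\gamma,\tau}(z)$ is continuous in $(\tau,z)$ and increases as $\gamma$ decreases. Fatou's lemma at a fixed $\gamma$, followed by monotone convergence, turns (9) into
$$1\ge\liminf\epsilon^2|b_n|_0\ge\mathbb E\{-\log\Pr(U+YV+\sqrt\tau\,G\ge0\mid Y,U,V)\}. \tag{10}$$

Suppose that $\tau=0$. Then $U+YV\ge0$ almost surely, and averaging over $V$ gives $U\ge0$. Condition 4 forces $\|\theta_n\|\to0$, so $U=0$. The centred variable $YV$ is now non-negative, so $V=0$. It follows that $\mathrm{var}(R^Tb_n)\to0$, and $\|b_n\|\to0$ by condition 2. This contradicts $\|\beta_n\|=1$.

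Thus $\tau>0$, and the right-hand side of (10) equals
$$\mathbb E\,\psi\{(U+YV)/\sqrt\tau\}=\mathbb E\,\psi(U/\sqrt\tau)+\Delta .$$
By strict convexity, $\Delta\ge0$, with equality only if $V=0$. Adding $\epsilon^2|\theta_n|_0$ gives
$$\liminf\{\epsilon^2|\beta_n|_0-\mathcal D(\theta_n/\sqrt\tau)\}\ge\Delta. \tag{11}$$
Since $H_n<1$, this proves that $\epsilon^2k_n\ge H_n-o_p(1)$.

*Step 2: structure of nearly sparsest separators.* Suppose in addition that $\epsilon^2|\beta_n|_0\le H_n+o(1)$. Then (11) gives $V=0$ and $\mathcal D(\theta_n/\sqrt\tau)-H_n\to0$. Consequently $R^Tb_n$ converges to $N(0,\tau)$ in law and in variance. Its distribution function converges uniformly, and it is independent of $(Y,Z)$. After rescaling $\beta_n$, these facts give both conclusions of part (b). It remains to prove the upper bound in part (a).

*Step 3: approximate separation.* Let $\theta$ minimize $\mathcal D$. By (4) and condition 4, $M_2^2\|\theta\|^2/2\le\log2$. Fix $\mu\in(0,1)$, and choose $K$ with $e^{-K\mu/2}\le\mu/2$.

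Run the algorithm of Section 4.2 with loss $(\mu-yx)_+$, the $L_0$-penalty of height $\gamma$, and schedule $(\gamma,1)$. Impose the extra requirement that an accepted step multiplies $\sum_ie^{-2KY_ix_i}$ by at most $1+4C_0K^2h^2$.

The potential is non-increasing in $yx$, so the tilt in Appendix A.4 has $Y_iu_i\ge0$. Lemma 5(c), applied to the variables $Y_i\xi_i$ with step $2Kh$, shows that the extra requirement has $P_u$-probability at least $c_0$. Both requirements hold with $P_u$-probability at least $c_0/2$, so the proof of theorem 4 still applies.

Since $\ell_{\mathbf s}(y,x)\le\gamma\psi(yx-\mu)$, taking $\eta=\gamma\mu$ gives, with high probability,
$$\mathbb E_n(\mu-YX^T\beta)_++\gamma\epsilon^2|\beta|_0\le\gamma(H_n+C\mu),\qquad \mathbb E_ne^{-2KYX^T\beta}\le C_K .$$
The second bound uses $\sum h^2\le1$ and the sub-Gaussianity of $Z^T\theta$. Its constant $C_K$ does not depend on $\gamma$.

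Thus $\epsilon^2|\beta|_0\le H_n+C\mu$, and at most a fraction $C\gamma/\mu$ of the margins are below $\mu/2$. By the Cauchy–Schwarz inequality, for sufficiently small $\gamma$,
$$\mathbb E_ne^{-KYX^T\beta}\le\mu/2+(CC_K\gamma/\mu)^{1/2}\le\mu .$$

*Step 4: exact separation.* Replace $\beta$ by $K\beta$. Put $g_i=\exp(-Y_iX_i^T\beta)$ and $\Gamma=\sum_ig_i\le\mu n$. Once $\Gamma<1$, $\beta$ is a separator. Until then we alternate two operations, both of which decrease $\Gamma$.

First, scale $\beta$ up continuously for as long as $\sum_ig_i\log(1/g_i)>\Gamma>\frac12$. During this operation $\Gamma$ falls at least in inverse proportion to the scale, so the operation ends. If we still have $\Gamma\ge1$, then $\sum_ig_i\log(1/g_i)\le\Gamma$. With $\Gamma'=\sum_ig_i\log(1+g_i)$, it follows that
$$2\sum_{g_i<e^{-2}}g_i\le\Gamma+\Gamma',\qquad \sum_{g_i\ge e^{-2}}g_i\le8\Gamma'.$$
Hence $\Gamma'\ge\Gamma/17$.

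Second, set
$$s=\min\{u_0/\log(1+n),\ \sqrt{L/(2\Gamma)}\},\qquad u_i=s\log(1+g_i),\qquad h=s/(68C_0).$$
Then $\|u\|_\infty\le u_0$. Also $\|u\|^2\le s^2\Gamma\le L/2$, because $\log(1+g)\le\sqrt g$. Continue the random scan, and accept a covariate if giving it coefficient $h$ multiplies $\Gamma$ by at most $1-s^2/(68^2C_0)$. By lemma 5(c) for the signed column, this event has $P_u$-probability at least $c_0$. By lemma 5(b), its $P$-probability is at least $e^{-L/2}\ge e^{-L/(1+\zeta)}$ for large $n$.

Each acceptance lowers $\Gamma$ by at least $c\min\{L,\Gamma/\log^2(1+n)\}$. So at most $C(\mu n/L+\log^3n)$ acceptances are needed, and lemma 6, applied to steps 3 and 4 together, supplies them. Condition 1 gives $\log^3n=o(n/L)$. Therefore $\epsilon^2k_n\le H_n+C\mu$ with high probability, where $C$ does not depend on $\mu$. Since $\mu$ is arbitrary, the proof is complete.

### A.6. Proof of corollary 3

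By theorem 1(a) and corollary 1,
$$D(\hat\theta)\le D(\theta^*)+(q+1)\log p+O(n\log n/\log p).$$
The vector $\theta^*$ is bounded, as in step 3 above, and $\nabla D(\theta^*)=O_p(\sqrt n)$. Conditions 2 and 4 and $\psi''>0$ bound the population Hessian away from 0 on bounded sets. Since $q$ is fixed, the uniform law of large numbers gives the same bound for $n^{-1}\nabla^2D$.

Write $z=\|\hat\theta-\theta^*\|$. Convexity now gives
$$D(\hat\theta)-D(\theta^*)\ge cn\min(z,z^2)-O_p(\sqrt n)\,z.$$
Comparing the two displays proves the result.

### A.7. Proof of theorem 3

In lemma 4, $V$ is centred and independent of $(Y,Z)$, and $\ell_{\mathbf s}$ is convex. Jensen's inequality removes $V$ and proves part (a).

For the lower bound in part (b), it suffices to consider $Q(\beta)\le1$, since $Q(0)\le1$. Take $\eta<1<M$. If $\|\beta\|\le M$, part (a) applies. Otherwise put $\beta'=M\beta/\|\beta\|\in\mathcal B_M$. Shrinking does not increase the penalty, and
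$$\ell(Y,X^T\beta')\le\ell(Y,X^T\beta)+I(|X^T\beta'|\le1).$$

Round $\beta'$ by lemma 2 with $\kappa=1$, so that $\delta$ does not depend on $M$. Then $|\tilde b|_0\le2/\{\epsilon^2\omega(\delta)\}$. By lemma 3, there are at most $\exp\{2n/\omega(\delta)+o(n)\}$ possible vectors $\tilde\beta$.

Each has norm at least $M-1$. By condition 5, $\Pr(|X^T\tilde\beta|\le2)\le\alpha_M$, where $\alpha_M\to0$ as $M\to\infty$. The probability that more than $\eta n$ observations satisfy this inequality is at most $2^n\alpha_M^{\eta n}$. For large $M$, a union bound and lemma 2 give $\mathbb E_nI(|X^T\beta'|\le1)\le\eta+\eta^2$ for all such $\beta'$, with high probability. Hence $Q(\beta)\ge Q(\beta')-2\eta$, and part (a) applies to $\beta'$. As $\eta$ is arbitrary, the lower bound follows.

For the upper bound, let $\theta_n$ minimize $\mathcal Q$ over $\|\theta\|\le M$ up to $o(1)$. The functions $\ell_{\mathbf s}$ are 1-Lipschitz and satisfy
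$$0\le\ell_{\mathbf s}(y,0)\le\mathcal T_{\bar\omega,\tau}\ell(y,0)\le1+\bar\omega\log2 .$$
Every subsequence has a further subsequence along which the law of $(Y,Z^T\theta_n)$ converges in $W_1$. Along it, $\mathbb E\,\ell_{\mathbf s}(Y,Z^T\theta_n)$ converges uniformly in $\mathbf s$. One fixed schedule is therefore optimal up to $\eta/2$ for all large $n$, and theorem 4 gives the upper bound.

For a fixed law, $\mathrm{pen}(\theta)\le q\bar\omega\epsilon^2\to0$. Letting $M\to\infty$ gives (2).

### A.8. Proof of proposition 1

Fix a non-empty $U\subseteq A$, and put $T=A\setminus U$ and $\sigma=\|\theta_{0U}\|$. Given the covariates in $T$, the labels follow a probit model with coefficient $\theta_{0T}/\sigma$. Their conditional entropy is
$$H(\sigma)=2\,\mathbb E\,(\Phi\psi)\{G\sqrt{1-\sigma^2}/\sigma\}.$$
Thus $H(\sigma)\sim c_*\sigma$ as $\sigma\to0$, and $H(\sigma)\ge c\sigma$ on $(0,1]$. The negative log-likelihood $D_0$ at the true coefficient has mean $nH(\sigma)$. Its variance is $O(n\sigma)$, because $\Phi\psi^2$ is bounded and integrable.

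A probit model generates labels as $\mathrm{sgn}(Z_i^T\theta+G_i)$. For fixed $G_1,\ldots,G_n$, at most $(n+1)^{q+1}$ label vectors arise as $\theta$ varies. Hence the maximized likelihoods, summed over all label vectors, total at most $(n+1)^{q+1}$. In other words, $\mathbb E\,e^{D_0-D(T)}\le(n+1)^{q+1}$. Since $D(T)\le D_0$,
$$D(T)=nH(\sigma)+O_p(\sqrt{n\sigma}+\log n).$$
If $\sigma$ stays away from 0, this is much larger than $\log p$. If $\sigma\to0$, it equals $\{c_*+o_p(1)\}n\sigma+o_p(\log p)$. Corollary 2(a), applied conditionally on the $(Y_i,Z_i)$, proves the first assertion.

For the second assertion, take $U$ attaining $J_n$. Then $\sigma\to0$ and $nH(\sigma)\le(1-c)|U|\log p$ for large $n$. Reveal all coefficient values and the positions of $T$. The set of positions of $U$ is independent of the design and has entropy $\{1+o(1)\}|U|\log p$. Given the design, its mutual information with the labels is at most their conditional entropy, which is at most $nH(\sigma)$. Fano's inequality bounds the error probability away from 0.
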